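# The Price of the Optimal Error Floor in Descent with Learned Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit Gradient Learning (EGL) optimizes a black-box function by descending along a learned model of its gradient. Its convergence theorem states that, for a smooth convex objective and a model with error at most $\delta$, finitely many steps bring the gradient norm below a threshold that is at least $5\delta$. We determine the cost of moving this threshold toward its limit $\delta$. For smoothness $L$, initial gap $\Delta$ and target $\tau=\delta\sqrt{1+\eta}$, let $T=(2L\Delta-\tau^2)/(\tau^2-\delta^2)$. In high dimension, the minimax number of model evaluations is $(1+o(1))T$ when $\eta\ln^2T\to0$, and plain descent attains it. It is $o(T)$ when $\eta\ln^2T\to\infty$. For fixed small $\eta$, the optimal exponent of $T$ is $1-\widetilde\Theta(\sqrt\eta)$, so Nesterov's rate is unattainable near the floor. The lower bounds hold for all deterministic algorithms, even with exact function values and batched queries.

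## 1. Introduction

Many Black-Box Optimization (BBO) methods replace the unavailable gradient by a model fitted to sampled function values. The error of the model limits how small the true gradient can be made. Models are expensive to build, so one wants to approach this limit with as few of them as possible.

Sinay et al. (2020) introduced EGL. Their main convergence result, Theorem 2, concerns a convex $f$ with $\kappa_f$-Lipschitz gradient and a model $g_\varepsilon$ with $\|g_\varepsilon-\nabla f\|\le\kappa_g\varepsilon$. For $\alpha\le\min(1/\kappa_g,1/\kappa_f)$, the iteration $x_{k+1}=x_k-\alpha g_\varepsilon(x_k)$ lowers $f$ by at least $2.25\varepsilon^2/\alpha$ per step until $\|\nabla f\|\le5\varepsilon/\alpha$. The theorem identifies neither the best threshold nor the best number of steps.

**Related Work** Kfir et al. (2025) extend EGL with weighted and second-order models, and Berahas et al. (2019) compare the accuracy of sampled gradient approximations. Descent with biased gradients is classical (Polyak, 1987; Ajalloeian & Stich, 2020). With exact gradients, convexity reduces the cost of reaching gradient norm $\tau$ from order $L\Delta/\tau^2$ to its square root (Kim & Fessler, 2021).

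Under bounded absolute error, accelerated rates are known for the function value (d'Aspremont, 2008; Vasin et al., 2021). Gaucher et al. (2026) stress that in this model acceleration is compatible with the asymptotic error level of gradient descent. The error-accumulation lower bound of Devolder et al. (2014) concerns a different oracle.

The closest lower bound we know is due to Vasin & Gasnikov (2026). It concerns *relative* errors, linear-span methods and quadratic objectives. It shows that acceleration deteriorates once the relative error reaches the inverse logarithm of the condition number. Quadratics cannot give our bounds (Section 3).

**Our contribution** We replace the EGL convergence theorem by a two-sided complexity theorem for targets arbitrarily close to the model error. The upper bound for plain descent is a standard calculation. The main new result is that, near the floor, no deterministic algorithm improves it, even in its leading constant. We locate the margin at which this optimality ends. For fixed margins, we determine the possible saving in the exponent up to a factor $O(\ln(1/\eta))$.

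Section 2 defines the problem, and Section 3 motivates the lower-bound technique. Section 4 gives the algorithms and results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Background

Write $L=\kappa_f$ and $\delta=\kappa_g\varepsilon$, with $\varepsilon$ fixed. An *instance* consists of a convex $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, a point $x_0$ with $f(x_0)-\inf f\le\Delta$, and a model $g:\mathbb R^n\to\mathbb R^n$ with
$$\|g(x)-\nabla f(x)\|\le\delta\qquad\text{for all }x.$$
An algorithm *succeeds* if it returns $x^\star$ with $\|\nabla f(x^\star)\|<\tau$. A model that is identically zero can conceal any gradient of norm at most $\delta$, so we take $\tau>\delta$. Put
$$\eta=\frac{\tau^2-\delta^2}{\delta^2},\qquad T=\frac{2L\Delta-\tau^2}{\tau^2-\delta^2}.\tag{1}$$
Both numbers are invariant under rescaling of $x$ and $f$.

We assume throughout that $0<\eta\le1$ and $L\Delta\ge\tau^2$, so that $T\ge1+1/\eta$. The upper bounds extend to larger targets, including $5\varepsilon/\alpha$, by replacing $\delta$ with $\tau/\sqrt2$.

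An *$(N,m)$-algorithm* is deterministic and knows $L,\Delta,\delta,\tau$. It queries the model in at most $N$ rounds, submitting a batch of points in each round. It may also query exact values of $f$ adaptively at any time. It makes at most $m$ queries in total, at arbitrary points.

Let $N^*$ be the least $N$ for which there is an $m$ such that, in every dimension, some $(N,m)$-algorithm succeeds on all instances. The budget $m$ must be independent of the dimension, since $n+1$ exact values give a gradient to arbitrary accuracy.

## 3. Motivation

Suppose that $f$ is quadratic. Then $(g(x_0+sz)-g(x_0))/s$ is within $2\delta/s$ of the Hessian applied to $z$. Distant queries therefore remove the error from Hessian-vector products. A hard instance must keep such queries uninformative, and must do so against every choice of step lengths.

We obtain hard instances by duality. We use the semidefinite formulation of performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017), applied to all linear combinations of earlier answers at once. If no hard instance exists, the dual multipliers form the following object, in which the algorithm no longer appears.

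**Definition 1 (certificate).** An *$(H,D,B)$-certificate* consists of a finite index set, levels $\ell(j)\in\{1,\dots,H\}$, weights $w,v\ge0$, and a matrix $M$ with nonpositive off-diagonal entries and positive row and column sums. They satisfy
$$\sum_jw_j=1,\qquad\sum_jv_j\le\frac1B,\qquad\sum_{i,j}M_{ij}\le\frac1D.$$
Moreover, for every integer $t\ge1$ and every vector $u\ge0$ with $Mu\le0$ on the levels above $t$,
$$\sum_{\ell(j)\ge t}w_ju_j^2\le\sum_{\ell(j)\le t}u_j(Mu)_j+\sum_{\ell(j)<t}v_ju_j^2.\tag{2}$$

Informally, $M$ describes a Markov chain on the queries with lifetime at least $D$. For large $B$, inequality (2) says that the chain rarely moves to a later round and cannot stay long in one round. A long lifetime then requires many rounds.

## 4. Design & Analysis

### 4.1 Descent to the Error Floor

The first algorithm is the EGL iteration with a sharper decrease test.

> **Algorithm 1: Descent**
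>
> For $k=0,\dots,\lfloor T\rfloor$:
> 1. Set $x_{k+1}=x_k-g(x_k)/L$.
> 2. If $f(x_{k+1})>f(x_k)-(\tau^2-\delta^2)/(2L)$, return $x_k$.
>
> Otherwise return $x_{\lfloor T\rfloor+1}$.

**Proposition 1 (descent).** For $0<\alpha\le1/L$,
$$f(x-\alpha g(x))\le f(x)-\frac\alpha2\big(\|\nabla f(x)\|^2-\delta^2\big).$$
Algorithm 1 succeeds on every instance.

Under the hypotheses of the EGL theorem, this gives a decrease of $12\varepsilon^2/\alpha$ in place of $2.25\varepsilon^2/\alpha$.

The second algorithm uses a slowly decaying memory, as in fractional gradient methods (e.g. Hai & Rosenfeld, 2019). Its analysis uses a multiplier of Zames–Falb type; see Lessard et al. (2016) for such multipliers in optimization.

> **Algorithm 2: Descent with long memory** (parameters $p,N$)
>
> Define $c_k$ by $(1-z)^{-p}=\sum_{k\ge0}c_kz^k$. For $t=0,\dots,N-1$:
> 1. Set $g_t=g(x_t)$ and $x_{t+1}=x_t-\frac1{8L}\sum_{s=0}^tc_{t-s}g_s$.
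> 2. Set $\psi_t=4L\big(f(x_t)-f(x_t-\frac{g_t}{2L})\big)-\frac12\|g_t\|^2$.
>
> Return an $x_t$ with the smallest $\psi_t$.

**Proposition 2 (long memory).** There is an absolute constant $c>0$ such that Algorithm 2 with $p=c\sqrt\eta$ succeeds whenever $N^{1+p}>36T$.

### 4.2 Limits of Acceleration

**Proposition 3 (reduction).** Let $0<\theta\le1/2$ and $D=(1-\theta)T/2$, and suppose that $B=\theta(1+1/\eta)-1>0$. Suppose that, in some dimension $n\ge3m+7$, an $(N,m)$-algorithm succeeds on all instances having a minimizer within distance $3\Delta/\tau$ of $x_0$. Then an $(N+1,D,B)$-certificate exists.

**Proposition 4 (sharp constant).** Along any sequence of $(N+1,D,B)$-certificates with $D\to\infty$ and $(\ln D)^2/B\to0$, we have $N\ge(2-o(1))D$.

**Proposition 5 (exponent).** If $B\ge6400$, every $(H,D,B)$-certificate satisfies
$$D\le C_B\,H^{1+C(\ln B)/\sqrt B},$$
where $C$ is absolute and $C_B$ depends only on $B$.

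### 4.3 The Optimal Convergence Theorem

**Theorem 1.** There are absolute constants $c,C,\eta_0>0$ for which the following hold.

1. We have
$$N^*\le\min\big\{\lfloor T\rfloor+1,\ 37\,T^{1/(1+c\sqrt\eta)}\big\}.$$
Both bounds use one model query and at most two function values per round.
2. If $\eta\ln^2T\to0$, then
$$N^*=(1+o(1))\,\frac{2L\Delta-\tau^2}{\tau^2-\delta^2}.$$
If $\eta\ln^2T\to\infty$, then $N^*=o(T)$.
3. For each $\eta\le\eta_0$ there is $c_\eta>0$ such that
$$N^*+1\ge c_\eta\,T^{1/(1+C\sqrt\eta\,\ln(1/\eta))}.$$

The lower bounds apply to every $(N,m)$-algorithm in every dimension $n\ge3m+7$. They remain true when a minimizer is promised within distance $3\Delta/\tau$ of $x_0$.

**Corollary 1.** For every $b>1$ there is $K>1$ with the following property. No family of deterministic algorithms with dimension-independent query budgets guarantees
$$\|\nabla f(x^\star)\|\le K\delta+O(LR/N^b)$$
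after $N$ rounds, where $R$ bounds the initial distance to a minimizer.

## 5. Conclusions

With step $1/\kappa_f$ and the right stopping test, the EGL iteration is asymptotically minimax optimal for targets very close to the model error. The transition occurs at a relative margin of order $1/\ln^2T$. Beyond it, memory helps, but small margins allow only a small improvement of the exponent.

The lower bounds concern the information assumed in the EGL theorem, namely an error bound at a fixed $\varepsilon$. They do not exclude gains from further structure in a particular model. We leave open the case of randomized queries and the factor $\ln(1/\eta)$ in Theorem 1(3).

## Appendix A. Theoretical Analysis

For nonnegative weights $w$, write $\|u\|_w^2=\sum_jw_j\|u_j\|^2$, and let $\langle\cdot,\cdot\rangle_w$ be the associated bilinear form.

### A.1 Convergence Analysis

**Proof of Proposition 1.** Put $u=\nabla f(x)$ and $g=g(x)$. Smoothness gives
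$$f(x)-f(x-\alpha g)\ge\alpha\langle u,g\rangle-\frac\alpha2\|g\|^2=\frac\alpha2\big(\|u\|^2-\|g-u\|^2\big).$$
An early return therefore has $\|\nabla f(x_k)\|<\tau$. Otherwise, for $N=\lfloor T\rfloor+1$,
$$\|\nabla f(x_N)\|^2\le2L(f(x_N)-\inf f)\le2L\Delta-N(\tau^2-\delta^2)<\tau^2.\qquad\square$$

For Algorithm 2, write $(1-z)^p=\sum_kd_kz^k$. Then $d_0=1$, and $-d_1,-d_2,\dots$ is positive and decreasing. Set
$$a_t=\sum_{k\le t}c_k=\prod_{l=1}^t(1+p/l),\qquad\sigma_t=\sum_{k\le t}d_k=\prod_{l=1}^t(1-p/l).$$
Let $P$ be the lower triangular matrix with entries $P_{ts}=d_{t-s}$ for $0\le s\le t<N$. Its inverse has entries $c_{t-s}$, and $Pa=\mathbf1$.

**Lemma 1.** For $0<p\le1/8$, the matrix $K=P^{\mathsf T}P^{-1}$ satisfies $\|(K-I)u\|_a\le C_0p\|u\|_a$, with $C_0$ absolute.

*Proof.* With $\sigma_{-1}=a_{-1}=0$, the product formulas give
$$\sigma_ia_j-\sigma_{i-1}a_{j-1}=\frac{j-i+p}{p}\,d_ic_j.$$
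The sum defining $K_{st}$ therefore telescopes:
$$K_{st}=\sum_{k=\max(s,t)}^{N-1}d_{k-s}c_{k-t}=\frac{p\,\sigma_{N-1-s}\,a_{N-1-t}}{s-t+p}.$$
In particular $K_{tt}\in[1-2p^2,1]$. With $\omega_s=\sqrt{a_s}\,\sigma_{N-1-s}$,
$$\sqrt{a_s/a_t}\,K_{st}=p\,\frac{\omega_s}{\omega_t}\,\frac{K_{tt}}{s-t+p}.$$
It suffices to bound the matrix $[1/(s-t+p)]_{s\ne t}$ on $\ell^2(\omega^2)$.

We use the discrete theorem of Hunt et al. (1973). If a positive weight $W$ on $\mathbb Z$ satisfies $(\operatorname{avg}_JW)(\operatorname{avg}_JW^{-1})\le A$ on every interval $J$, then $[1/(s-t)]_{s\ne t}$ is bounded on $\ell^2(W)$ by a constant depending only on $A$.

Up to absolute factors, $\omega_s^2$ equals $(1+|s|)^p(1+|N-1-s|)^{-2p}$. This is the geometric mean of two power weights with exponents in $[-1/2,1/2]$. Each satisfies the hypothesis with an absolute constant, and by Cauchy–Schwarz so does their geometric mean.

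Finally, replacing $1/(s-t)$ by $1/(s-t+p)$ changes an entry by $O(|s-t|^{-2})$. Since $\omega_s/\omega_t=O(|s-t|^{1/4})$ for $s\ne t$, the Schur test bounds the difference. $\square$

**Proof of Proposition 2.** Scale so that $L=1$. Choose $c\le\min(1/8,1/(4C_0))$. Then $K-I$ has norm at most $\gamma=\sqrt\eta/4\le1/4$.

Let $u_t=\nabla f(x_t)$, $\bar u_t=u_{t+1}$ and $b=P^{-1}g$, so that $x_t-x_{t+1}=b_t/8$. Define
$$E_{st}=f(x_t)-f(x_{t+1})-\tfrac18\langle\bar u_s,b_t\rangle.$$
Smoothness and convexity give $E_{ss}\ge\frac12\|\bar u_s-u_s\|^2$. Convexity at $x_{s+1}$ gives $\sum_{t=s+1}^rE_{st}\le0$ for every $r>s$. Since $-d_k$ is positive and decreasing for $k\ge1$, summation by parts yields
$$\sum_{t=s}^{N-1}d_{t-s}E_{st}\ge\tfrac12\|\bar u_s-u_s\|^2.$$
Multiply by $a_s$, sum over $s$, and use $Pa=\mathbf1$:
$$\tfrac18\langle\bar u,Kg\rangle_a+\tfrac12\|\bar u-u\|_a^2\le\Delta.$$
We also have
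$$\langle\bar u,Kg\rangle_a\ge\langle u,g\rangle_a-\gamma\|u\|_a\|g\|_a-(1+\gamma)\|\bar u-u\|_a\|g\|_a.$$
Minimizing over $\|\bar u-u\|_a$ gives
$$2\langle u,g\rangle_a\le16\Delta+2\gamma\|u\|_a\|g\|_a+\tfrac{(1+\gamma)^2}{8}\|g\|_a^2\le16\Delta+\tfrac\eta4\|u\|_a^2+\tfrac12\|g\|_a^2.\tag{3}$$

By smoothness and convexity, respectively,
$$\|u_t\|^2-\delta^2\le2\langle u_t,g_t\rangle-\|g_t\|^2\le\psi_t\le2\langle u_t,g_t\rangle-\tfrac12\|g_t\|^2.$$
Let $A=\sum_{t<N}a_t$ and $\bar\psi=A^{-1}\sum_ta_t\psi_t$. Then (3) gives $\bar\psi\le16\Delta/A+\frac\eta4(\delta^2+\bar\psi)$, and hence
$$\bar\psi\le\frac{64\Delta}{3A}+\frac{\eta\delta^2}{3}.$$
Since $a_t\ge(t+1)^p$, we have $A\ge\frac89N^{1+p}>32T\ge32\Delta/(\eta\delta^2)$. Thus $\min_t\psi_t<\eta\delta^2$, and the returned point has gradient norm below $\tau$. $\square$

### A.2 From Algorithms to Certificates

**Proof of Proposition 3.** We assume that no $(N+1,D,B)$-certificate exists and defeat the algorithm. Translate and rescale so that $x_0=0$, $\tau^2-\delta^2=1$ and $L=1/(1-\theta)$. Then
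$$B+1=\theta\tau^2,\qquad\Delta=D+\tau^2/(2L).$$

*Step 1: a system covering all queries.* Level $1$ has a single index $o$. For $2\le k\le N+1$, level $k$ has one new index $i$ for every finitely supported real vector $(C_{ij})_j$ on the indices of lower levels.

We seek numbers $f_i$ and vectors $u_i,g_i$ in a real Hilbert space. With $x_o=0$ and $x_i=\sum_jC_{ij}g_j$, we require, for all $i,j$:

- (a) $f_j\ge f_i+\langle u_i,x_j-x_i\rangle+\frac12\|u_i-u_j\|^2$;
- (b) $f_i\ge\frac12\|u_i\|^2$;
- (c) $f_o\le D$;
- (d) $\|g_i-u_i\|^2\le B$;
- (e) $\|u_i\|^2-\|g_i-u_i\|^2\ge1$.

These are linear inequalities in the $f_i$ and the Gram matrix of the vectors.

Call a finite index set *closed* if it contains $o$ and, with each $i$, the support of $(C_{ij})_j$. Every finite set lies in a closed one. On a closed set the constraints imply
$$\|u_o\|^2\le2D,\quad\|u_i-u_o\|\le\|x_i\|,\quad\|g_i\|\le\|u_i\|+\sqrt B,\quad0\le f_i\le D+\langle u_i,x_i\rangle.$$
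By induction on the level, each unknown has a bound that does not depend on the closed set. The same induction bounds the unknowns when each constraint may be violated by at most $1$.

By Tychonoff's theorem, it suffices to solve the system on every closed set. The resulting positive semidefinite kernel is then the Gram kernel of vectors in a Hilbert space.

*Step 2: infeasibility gives a certificate.* Suppose that the system has no solution on some closed set. By boundedness, it does not have arbitrarily accurate approximate solutions either. Its right-hand side can therefore be strictly separated from the convex cone of feasible right-hand sides.

This gives nonnegative multipliers $\pi_{ij},\nu_i,\rho,v_i,w_i$ for (a)–(e). The constant terms satisfy $\rho D+B\sum v_i<\sum w_i$, and we normalize $\sum w_i=1$. The coefficients of the $f_j$ vanish:
$$\nu_j+\sum_i\pi_{ij}=\sum_i\pi_{ji}+\rho\mathbf1_{j=o}.\tag{4}$$
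Evaluating on rank-one Gram matrices gives, for all real vectors $u,g$ and $x=Cg$,
$$\sum_{i,j}\pi_{ij}\Big(u_i(x_i-x_j)-\tfrac12(u_i-u_j)^2\Big)-\tfrac12\|u\|_\nu^2-\|g-u\|_v^2+\|u\|_w^2-\|g-u\|_w^2\le0.\tag{5}$$

Define $(Mu)_j=\nu_ju_j+\sum_i\pi_{ij}(u_j-u_i)$. By (4), $M$ has nonnegative row and column sums, and its entries sum to $\rho$. Using (4) and $x_o=0$,
$$x^{\mathsf T}Mu=\sum_{i,j}\pi_{ij}u_i(x_i-x_j),\qquad u^{\mathsf T}Mu=\tfrac12\sum_{i,j}\pi_{ij}(u_i-u_j)^2+\tfrac12\|u\|_\nu^2+\tfrac\rho2u_o^2.$$

Suppose that $Mu=0$ on the levels above $t$, and take $g=u\mathbf1_{\ell\ge t}$. Then $x=Cg$ vanishes on the levels up to $t$, so $x^{\mathsf T}Mu=0$. Now (5) gives (2) for this $u$.

Next let $u\ge0$ satisfy only $Mu\le0$ above level $t$. Consider the vectors $z$ with $u\le z\le\max_ju_j$ that equal $u$ up to level $t$ and satisfy $Mz\le0$ above it. Choose one maximizing $\sum z_j$.

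If $(Mz)_j<0$ at an index above level $t$, then some $z_i$ exceeds $z_j$. We could then raise $z_j$ slightly without violating any constraint. Hence $Mz=0$ above level $t$. Up to level $t$ we have $z=u$ and $Mz\le Mu$. So (2) for $z$ implies (2) for $u$.

Finally, add a small positive multiple of the identity to $M$. This preserves the property (2) and makes all row and column sums positive. Since $\rho<1/D$, the total stays at most $1/D$. We have built a certificate, contrary to assumption. The whole system is therefore solvable.

*Step 3: raising the gradients to the target.* Adjoin a unit vector $e$ orthogonal to all previous vectors, and put
$$\hat u_i=u_i+s_ie,\qquad s_i=\sqrt{\tau^2-\min(\|u_i\|^2,\theta\tau^2)}.$$
By (d) and (e), $\|g_i-u_i\|^2\le\min(\|u_i\|^2,\theta\tau^2)-1$. Hence
$$\|\hat u_i\|\ge\tau,\qquad\|g_i-\hat u_i\|\le\delta.\tag{6}$$
As a function of $\|u_i\|$, the number $s_i$ is Lipschitz with constant $\sqrt{\theta/(1-\theta)}$. Thus $\|\hat u_i-\hat u_j\|^2\le L\|u_i-u_j\|^2$. Since $L\ge1$, (a) and (b) give
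$$f_j\ge f_i+\langle\hat u_i,x_j-x_i\rangle+\frac{\|\hat u_i-\hat u_j\|^2}{2L},\qquad F_i:=f_i-\frac{\|\hat u_i\|^2}{2L}\ge-\frac{\tau^2}{2L}.\tag{7}$$

*Step 4: answering the algorithm.* We use a resisting oracle (Nemirovski & Yudin, 1983), and may assume that no model query is repeated. Maintain a linear isometry $\iota$ from the span of the $g_i$ used so far into $\mathbb R^n$.

After $k-1$ completed rounds, decompose each query as $z=\iota x+z^\perp$, with $z^\perp$ orthogonal to the current range of $\iota$. Choose an index $i$ of level $k$ with $x_i=x$. Answer a function query with $f_i$.

For a batch of model queries, first decompose all its points. Then extend $\iota$ to the corresponding $g_i$, choosing new directions orthogonal to every residual $z^\perp$ seen so far, and answer $\iota g_i$.

Assign indices to the starting point and the output in the same way. Then extend $\iota$ to $e$ and to all the $u_i$ involved, again orthogonally to the residuals. At most $3(m+2)+1$ dimensions are used.

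For each recorded pair $(z,i)$, let $y_{z,i}=z-\iota\hat u_i/L$. Define
$$F(y)=\max\Big\{-\frac{\tau^2}{2L},\ \max_{(z,i)}\big(F_i+\langle\iota\hat u_i,y-y_{z,i}\rangle\big)\Big\},\qquad f(z)=\min_y\Big(F(y)+\frac L2\|z-y\|^2\Big).$$
All residuals are orthogonal to the final range of $\iota$. So (7) says that $F(y_{z,i})=F_i$ and $\iota\hat u_i\in\partial F(y_{z,i})$. The Moreau envelope $f$ is convex and $L$-smooth, and it satisfies $f(z)=f_i$ and $\nabla f(z)=\iota\hat u_i$ at every recorded pair. Its initial gap is at most $D+\tau^2/(2L)=\Delta$.

Let the model equal the recorded answers at the model queries, and $\nabla f$ elsewhere. By (6), this is an instance on which the algorithm fails.

It remains to locate a minimizer. Every nonconstant piece of $F$ has slope at least $\tau/\sqrt2$ along $\iota e$. Hence $y_{0,o}-(\sqrt2\Delta/\tau)\iota e$ minimizes $F$, and therefore $f$. Its norm is at most $\sqrt{2\Delta/L}+\sqrt2\Delta/\tau\le3\Delta/\tau$. $\square$

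### A.3 Splitting by Levels

Fix a certificate. For $\chi\ge0$, define its *charge* $Q(\chi)=\sum_j((M\chi)_j)_+$. Since the column sums of $M$ are positive,
$$\sum_j((M\chi)_j)_-\le Q(\chi),\qquad\|M\chi\|_1\le2Q(\chi).\tag{8}$$
Also $Q(\mathbf1)\le1/D$. The next lemma is a form of balayage from discrete potential theory.

**Lemma 2.** For $\chi\ge0$ there are vectors $0=U_0\le U_1\le\cdots\le U_H=\chi$ and $\mu_t\ge0$ with these properties:

1. $U_t=\chi$ on the levels up to $t$.
2. $\mu_t$ vanishes above level $t$, and $\sum_j\mu_t(j)\le Q(\chi)$.
3. $M(U_t-U_s)\le\mu_t$ for $s\le t$.

If $\chi=\mathbf1$, then $MU_t=\mu_t$.

*Proof.* Restrict $M$ to the support of $\chi$ and add the diagonal matrix with entries $((M\chi)_j)_-/\chi_j$. Call the result $M'$, so that $M'\chi=(M\chi)_+$. It is strictly diagonally dominant with nonpositive off-diagonal entries. Its principal submatrices therefore have nonnegative inverses, a fact we call the maximum principle.

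Let $U_t$ equal $\chi$ up to level $t$ and solve $M'U_t=0$ above it. Set $\mu_t=M'U_t$, and extend both vectors by zero off the support. The maximum principle gives $0\le U_t\le\chi$. Up to level $t$, it follows that $\mu_t\ge M'\chi\ge0$. Applying the maximum principle to $U_t-U_{t-1}$ gives monotonicity.

The column sums of $M'$ are positive, so $\mathbf1^{\mathsf T}M'U_t\le\mathbf1^{\mathsf T}M'\chi=Q(\chi)$. On the support, $M(U_t-U_s)\le\mu_t-\mu_s\le\mu_t$. Off the support, $M(U_t-U_s)\le0$. If $\chi=\mathbf1$, then $M'=M$. $\square$

We set $U_t=U_H$ and $\mu_t=\mu_H$ for $t>H$.

### A.4 The Sharp Constant

**Proof of Proposition 4.** We may assume that $N\le2D$. Put $H=N+1$ and $\zeta=1/D+1/B$.

Apply Lemma 2 to $\chi=\mathbf1$, and let $h_s=U_s-U_{s-1}$. For each $j$, the numbers $h_s(j)$ form a probability distribution on $1\le s\le\ell(j)$. For $0<q<1$, define
$$u^t=\sum_{s\le t}q^{t-s}h_s=U_t-(1-q)\sum_{s<t}q^{t-1-s}U_s,\qquad\Phi_j(q)=\sum_{s\le\ell(j)}q^{\ell(j)-s}h_s(j).$$
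Each $u^t$ is nonnegative, and $Mu^t=0$ above level $t$. For $t\ge\ell(j)$ we have $u_j^t=q^{t-\ell(j)}\Phi_j(q)$, where $0\le\Phi_j\le1$. We sum (2) for $u^t$ over all $t\ge1$.

For the first term on the right, geometric summation gives
$$\sum_{t\ge\ell(j)}q^{t-\ell(j)}(Mu^t)_j=\frac1{1+q}\sum_{s\ge\ell(j)}q^{s-\ell(j)}\mu_s(j)\ge0.$$
Separating $s<H$ from $s\ge H$, the total contribution of this term is at most
$$\frac1{D(1+q)}\Big(N+\frac1{1-q}\Big).$$
The second term on the right contributes at most $1/(B(1-q^2))$.

On the left, $u_j^{\ell(j)}=\Phi_j(q)$ and
$$\sum_{k=1}^{\ell(j)-1}q^{k-1}u_j^{\ell(j)-k}=\Phi_j'(q).$$
Cauchy–Schwarz therefore yields
$$\|\Phi(q)\|_w^2+(1-q^2)\|\Phi'(q)\|_w^2\le\frac N{D(1+q)}+\frac\zeta{1-q^2}.\tag{9}$$

We have $\Phi_j(1)=1$ and $0\le\Phi_j'\le H$. Together with (9), this gives
$$\|\Phi'(1-s)\|_w\le\sqrt{2/s}+\min(H,\sqrt\zeta/s).$$
Take $r=\sqrt\zeta$ and integrate over $0<s<r$:
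$$1-\|\Phi(1-r)\|_w\le2\sqrt{2r}+\sqrt\zeta\,(1+\ln H)=o(1).$$
At $q=1-r$, inequality (9) now gives $1-o(1)\le N/(D(2-r))+\sqrt\zeta$. Hence $N\ge(2-o(1))D$. $\square$

### A.5 The Exponent at a Fixed Margin

For fixed $B$, the preceding argument controls only about $\sqrt B$ dyadic scales. To go further, we repeatedly split a vector while preserving the sum of squares, as in the IMS localization formula of spectral theory. Each split reveals almost $k$ bits about the level. In this section, logarithms, entropy $\mathsf{Ent}$ and mutual information $\mathsf I$ are in base $2$.

**Lemma 3.** Let $k\ge1$ be an integer, $0\le\chi\le1$ and $W=\|\chi\|_w^2>0$. Put
$$\xi=\big(2^kQ(\chi)+\|\chi\|_v^2\big)/W.$$
There are finitely many vectors $\chi_J\ge0$ with
$$\sum_J\chi_J^2=\chi^2,\qquad Q(\chi_J)\le160k\,Q(\chi).$$
Moreover, if $(j,J)$ has law $w_j\chi_J(j)^2/W$ and $\ell=\ell(j)$, then
$$\mathsf{Ent}(J\mid\ell)\le1+\log(k+1)+4k(k+1)\xi,\qquad\mathsf I(J;\ell)\ge k-1-20k^3\xi.\tag{10}$$

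*Proof.*

*Quantiles.* Give $j$ the law $w_j\chi_j^2/W$. For $0\le y<1$, let $t(y)$ be the least integer $t\ge0$ with $\mathbb P(\ell\le t)\ge y$, and let $t(1)=H$.

Consider the binary tree of dyadic intervals $[y,y']\subset[0,1]$ of depths $0,\dots,k$. To each node attach the possibly empty set of levels $J=(t(y),t(y')]$. We also write $J$ for the node itself. At each depth these sets partition the levels. At depth $k$, the set $J^\circ$ obtained by deleting the largest element of $J$ has probability at most $2^{-k}$.

Using Lemma 2, put $h_J=U_{t(y')}-U_{t(y)}$ and $r_J=h_J/\chi$, with $r_J=0$ where $\chi=0$. The vector $h_J$ vanishes below level $\min J$, and $Q(h_J)\le Q(\chi)$. At each depth, $\sum_Jh_J=\chi$.

Apply (2) to $h_J$ with $t=\max J$, and sum over the nonempty $J$ of one depth $d$. Since $h_J\le1$ and $\sum_Jh_J^2\le\chi^2$, we get
$$\mathbb E\sum_{\substack{J\text{ of depth }d\\ \max J\le\ell}}r_J(j)^2\le\xi.\tag{11}$$

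*The partition.* Let $\lambda_d=\frac12+\frac d{4k}$. For $1\le d\le k$, let $\varphi_d(r)$ be $0$ for $r\le\lambda_{d-1}$, be $\pi/2$ for $r\ge\lambda_d$, and be linear in between.

Set $S_J=\chi$ at the root and $S_J=\chi\sin\varphi_d(r_J)$ at depth $d\ge1$. At a leaf, let $\chi_J=S_J$. At a node of depth $d<k$ with children $J',J''$, let
$$\chi_J=S_J-\chi\big(1-\cos\varphi_{d+1}(r_{J'})\big)-\chi\big(1-\cos\varphi_{d+1}(r_{J''})\big).$$
Wherever $S_{J'}>0$, we have $r_J\ge r_{J'}>\lambda_d\ge1/2$, so $S_J=\chi$ and $S_{J''}=0$. The same holds with the children exchanged. Hence $\chi_J\ge0$ and $\chi_J^2=S_J^2-S_{J'}^2-S_{J''}^2$. Telescoping gives $\sum_J\chi_J^2=\chi^2$.

*The charge.* The sign pattern of $M$ gives Kato's inequality $M(z_+)\le(Mz)_+$ for every vector $z$. With (8), it follows that for $0\le y\le1$,
$$Q\big((h_J-y\chi)_+\big)\le2Q(\chi),\qquad\big\|M(h_J-y\chi)_+\big\|_1\le4Q(\chi).$$
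Let $\Psi$ be $\sin\varphi_d$ or $1-\cos\varphi_d$. Its derivative has total variation $4\pi k$, and
$$\chi\Psi(r_J)=\int(h_J-y\chi)_+\,d\Psi'(y).$$
Each $\chi_J$ is a signed sum of at most three terms, each of this form or equal to $\chi$. Thus $Q(\chi_J)\le48\pi k\,Q(\chi)\le160k\,Q(\chi)$.

*The entropy.* Call $j$ *bad* if some node $J$ of depth at least $1$ has $\max J\le\ell(j)$ and $r_J(j)>1/2$. By (11), this has probability at most $4k\xi$.

If $j$ is not bad and $\chi_J(j)>0$, then $J$ contains $\ell(j)$. This leaves $k+1$ possible nodes. There are fewer than $2^{k+1}$ nodes in all. Conditioning on whether $j$ is bad proves the first bound in (10).

*The information.* Let $J_d$ be the node of depth $d$ containing $\ell$. The difference $r_{J_{d-1}}(j)-r_{J_d}(j)$ is the value of $r$ at the sibling of $J_d$. It vanishes unless that sibling lies below $\ell$. By (11) and Minkowski's inequality,
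$$\mathbb E\,(1-r_{J_k}(j))^2\le k^2\xi.$$
So, with probability at least $1-16k^2\xi-4k\xi\ge1-20k^2\xi$, the index $j$ is not bad and $r_{J_k}(j)\ge3/4$. On this event the sampled node is the leaf $J=J_k$, and $\ell\in J^\circ$.

For each $J$, the function
$$\widetilde{\mathbb P}(\ell\mid J)=\tfrac12\,\mathbb P(\ell)\big(1+2^k\,\mathbf1[J\text{ is a leaf and }\ell\in J^\circ]\big)$$
has total mass at most $1$. Gibbs' inequality gives
$$\mathsf I(J;\ell)\ge\mathbb E\log\frac{\widetilde{\mathbb P}(\ell\mid J)}{\mathbb P(\ell)}\ge k(1-20k^2\xi)-1.\qquad\square$$

**Proof of Proposition 5.** Let $k=\lfloor\sqrt B/20\rfloor\ge4$ and $G=\lfloor4(\log H)/k\rfloor+1$. Call $\chi$ *heavy* if $\|\chi\|_w>0$ and $\|\chi\|_w^2\ge B2^kQ(\chi)$, and *light* otherwise.

Starting from $\mathbf1$, build a tree of vectors with $G$ further generations. A heavy vector has the children given by Lemma 3. A light vector has itself as its only child. In every generation the squares sum to $\mathbf1$.

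We can therefore sample an index $j$ and a branch $X_0,\dots,X_G$ so that $\mathbb P(j,\,X_s=\chi)=w_j\chi_j^2$ for each node $\chi$ of generation $s$. Put $\ell=\ell(j)$. In each generation,
$$\mathbb E\big[\xi(X_s)\,\mathbf1_{X_s\text{ heavy}}\big]\le\frac1B+\sum_jv_j\le\frac2B.$$
Averaging (10) and using $k^2/B\le1/400$ gives
$$\mathsf{Ent}(X_{s+1}\mid X_s,\ell)\le\log(4k+4),$$
$$\mathsf I(X_{s+1};\ell\mid X_s)\ge(k-1)\,\mathbb P(X_s\text{ heavy})-k/10.$$

The probability of being heavy does not increase with $s$. If it were at least $1/2$ at generation $G$, every step would contribute at least $k/4$ bits. The chain rule would give $\log H\ge Gk/4$, which is false. So $X_G$ is light with probability greater than $1/2$.

The chain rule also gives $\mathsf{Ent}(X_G\mid\ell)\le G\log(4k+4)$. By Markov's inequality, the sampled pair satisfies $\mathbb P(X_G\mid\ell)\ge(4k+4)^{-8G}$ with probability at least $7/8$. It also satisfies $\mathbb P(\ell)\ge1/(8H)$ with probability at least $7/8$.

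These three events intersect. Hence some light $\chi$ of generation $G$ satisfies
$$\frac{(4k+4)^{-8G}}{8H}\le\|\chi\|_w^2<B2^kQ(\chi)\le\frac{B2^k(160k)^G}{D}.$$
Thus
$$D\le8B2^kH\big(160k(4k+4)^8\big)^G.$$
Substituting $G\le4(\log H)/k+1$ proves the claim. $\square$

### A.6 Completing the Proofs

**Proof of Theorem 1.** Part 1 follows from Propositions 1 and 2, with $N=\lfloor(36T)^{1/(1+p)}\rfloor+1$ in the latter. It implies $N^*/T\to0$ when $\sqrt\eta\ln T\to\infty$.

Suppose that $\sqrt\eta\ln T\to0$. Since $T\ge1+1/\eta\ge2$, we have $\eta\to0$ and $T\to\infty$. Apply Proposition 3 with $\theta=\sqrt\eta\ln T$. Then
$$2D=(1-o(1))T,\qquad B\ge\frac{\ln T}{\sqrt\eta}-1,\qquad\frac{(\ln D)^2}{B}\to0.$$
Proposition 4 gives $N\ge(1-o(1))T$ for every successful algorithm. With part 1, this proves part 2.

For part 3, take $\theta=1/2$. Then $D=T/4$ and $B=(1/\eta-1)/2$, which is at least $6400$ for small $\eta$. Propositions 3 and 5 give the bound.

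The statements about the dimension and the distance to a minimizer are inherited from Proposition 3. $\square$

**Proof of Corollary 1.** Choose $\eta\le\eta_0$ with $1+C\sqrt\eta\ln(1/\eta)<b$, and choose $1<K<\sqrt{1+\eta}$. Fix $L$ and $\delta$, let $\Delta\to\infty$, and set $R=3\Delta/\tau$. The supposed guarantee would give success in $O(T^{1/b})$ rounds on all instances with a minimizer within distance $R$. This contradicts Theorem 1(3). $\square$
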